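\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Alg}{\textsf{FedInv}}
\newcommand{\FEDL}{\textsf{FEDL}}

\begin{document}
\title{Federated Learning without a Prescribed Norm:\\ Affine-Invariant Convergence and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) trains a model on data that remain on user equipment (UEs), and its main cost is communication. For $L$-smooth and $\beta$-strongly convex local losses, the guarantee of Dinh et al.\ for \FEDL\ requires at least of order $(L/\beta)^3\log(1/\epsilon)$ rounds. The best later methods need $O(\sqrt{1+\delta/\beta}\log(1/\epsilon))$ rounds, where $\delta\le L$ measures how much the losses differ. These constants refer to the Euclidean norm, and rescaling one feature can make their ratio arbitrarily large. We propose \Alg, a deterministic algorithm whose local problems, like those of \FEDL, have no proximal term. It needs $O(\sqrt{1+\chi_*}\log(1/\epsilon))$ rounds, where $\chi_*$ is an affine invariant of the losses that is at most $\delta/\beta$ in \emph{every} norm. Thus it attains the accelerated rate of the best norm without knowing that norm, for losses that need not be quadratic. It converges linearly for every relative local accuracy $\theta<1$ in function value. Finally, we prove that the dependence on $\chi_*$ is optimal among span methods, and that span methods in which only one of $N$ UEs trains locally are slower by a factor of order $N$ in the worst case.
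\end{abstract}

\section{Introduction}

In FL, a server and many UEs fit a common model without pooling their data \cite{fedavg}. Each UE improves the model on its own dataset, and the server combines the results. Uplink transmissions are slow and consume energy, so an algorithm should use local computation to save global rounds. This is difficult when the datasets are heterogeneous.

Dinh et al.\ \cite{fedl} addressed the difficulty with \FEDL. Each UE approximately minimizes its own loss plus a linear correction. Their main theorem states a linear rate under $L$-smoothness and $\beta$-strong convexity alone. With $\rho=L/\beta$, the guaranteed fraction of the error removed per round is at most $1/(2\rho^3)$. Later methods need only $O(\sqrt\rho\log(1/\epsilon))$ rounds \cite{fedsplit,proxskip}, or $O(\sqrt{1+\delta/\beta}\log(1/\epsilon))$ rounds for losses with second-order dissimilarity $\delta$ \cite{sliding,sdane}. The last bound is optimal as a function of the Euclidean ratio $\delta/\beta$ \cite{arjevani}.

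That ratio, however, mixes two effects: the disagreement between UEs and the choice of coordinates. Badly scaled or strongly correlated features increase it even when they affect all UEs in the same way. A suitable norm would remove this effect, but the norm depends on everyone's data. Sending it takes $d^2$ numbers if it comes from an inner product on $\mathbb R^d$, and the best norm need not be of that kind. We show that the norm does not have to be found. Our contributions are the following.

\begin{itemize}
\item We define an affine-invariant heterogeneity number $\chi_*$, which is at most $\delta/\beta$ in every norm. We give an algorithm, \Alg, that reduces the error by a factor $\epsilon$ in
\[
O\Bigl(\Bigl(\sqrt\chi+\frac{\theta\chi}{(1-\theta)^2}\Bigr)\log\frac1\epsilon\Bigr),\qquad \chi=\max\{1,\chi_*\},
\]
global rounds for every local accuracy $\theta\in[0,1)$. For $\theta\le1/(2\sqrt\chi)$, this bound is never worse in order than $\sqrt{1+\delta/\beta}\log(1/\epsilon)$, and it can be smaller by an arbitrarily large factor. Each UE uploads two vectors per round, as in \FEDL. A doubling scheme removes the need to know $\chi_*$.

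\item We prove a matching lower bound $\Omega(\sqrt\chi\log(1/\epsilon))$ for span methods and small $\epsilon$. If at most one of the $N$ UEs trains locally, as in accelerated gradient descent, statistical preconditioning and gradient sliding, the lower bound becomes $\Omega(N\sqrt\chi\log(1/\epsilon))$.
\end{itemize}

Section~\ref{S:related} reviews earlier work, and Section~\ref{S:model} sets up the problem. The algorithm and its rate are in Section~\ref{S:alg}, the lower bounds in Section~\ref{S:lower}, and conclusions in Section~\ref{S:concl}. The longer proofs are in the Appendix.

\section{Related Works}\label{S:related}

One line of work assumes only smoothness and strong convexity. SCAFFOLD \cite{scaffold} obtains a dependence linear in $\rho$ by using control variates. FedSplit \cite{fedsplit}, ProxSkip \cite{proxskip} and DualFL \cite{dualfl} obtain $\sqrt\rho$, as does accelerated gradient descent \cite{nesterov}. DualFL also uses linearly corrected local losses, but updates the corrections by Euclidean steps.

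A second line exploits similarity between UEs. It includes DANE \cite{dane} and its refinements \cite{yuanli}, as well as DiSCO \cite{disco} and SPAG \cite{spag}, which precondition with one machine's loss. For general strongly convex losses, the Euclidean lower bound of \cite{arjevani} was reached up to logarithms in \cite{tian}, and up to constants by gradient sliding \cite{sliding} and Acc-S-DANE \cite{sdane}. Acc-S-DANE is the closest result to ours: it uses the averaged condition \eqref{E:delta} below, in the Euclidean norm, together with a Euclidean proximal term. Recent work treats client sampling \cite{lin,wang} and proves non-accelerated similarity bounds for SCAFFOLD, which has no proximal term \cite{tovmasyan}. These results are also Euclidean. The method of \cite{paus} allows a prescribed Bregman geometry. It is designed for variational inequalities, and its complexity is linear in the similarity ratio.

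Some norm-independent guarantees are known. For quadratic losses, DANE without regularization preconditions by the average inverse Hessian, and conjugate gradients can accelerate this iteration. Our upper bound with exact local solves is therefore not new for quadratics. For a sum of two functions, one can use a strongly convex summand as the mirror map \cite{tseng,guzman}. Applied to one of $N$ equally weighted UEs, this gives the dependence $\sqrt{N\rho}$. Conditional gradient methods have duality-gap analyses \cite{bach}, affine-invariant rates \cite{pena}, and variants that average both primal and dual variables \cite{zhaozhu}.

We borrow several ingredients. The linear correction comes from \cite{dane,fedl}, and the function-value accuracy criterion from CoCoA \cite{cocoa}. The server's averaging has the form used in \cite{tseng}, and our potential is built on a duality gap, as in \cite{bach,zhaozhu}. Adding the previous prediction error to the next step is the idea of optimistic and forward-reflected methods \cite{malitsky}. What is new is a way to combine them in which every UE works in its own geometry and the accelerated similarity rate is retained.

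\section{System Model}\label{S:model}

A server communicates with $N$ UEs. UE $n$ has a loss $F_n:\mathbb R^d\to\mathbb R$ and a weight $p_n>0$, with $\sum_np_n=1$. The learning problem is
\begin{equation}
\min_{w\in\mathbb R^d}F(w):=\sum\nolimits_np_nF_n(w).
\end{equation}

\begin{assumption}\label{A:1}
Each $F_n$ is differentiable and strongly convex.
\end{assumption}

The moduli of strong convexity will not enter our rate. Let $w^*$ minimize $F$, and let $F^*=F(w^*)$. For a tuple $u=(u_1,\dots,u_N)$ of vectors, write $\bar u=\sum_np_nu_n$. The drift and the Bregman divergence of UE $n$ are
\[
c_n(w):=\nabla F_n(w)-\nabla F(w),\qquad
B_n(z',z):=F_n(z')-F_n(z)-\ip{\nabla F_n(z)}{z'-z}.
\]
Each loss determines a norm on gradients,
\begin{equation}\label{E:norm}
\norm{g}_{n,*}:=\sup_{z\ne z'}\frac{|\ip{g}{z'-z}|}{\sqrt{2B_n(z',z)}},
\end{equation}
which is finite by Assumption~\ref{A:1}. Let $\norm{\cdot}_n$ be its dual norm. By construction,
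\begin{equation}\label{E:sc}
B_n(z',z)\ge\tfrac12\norm{z'-z}_n^2 .
\end{equation}
The \emph{heterogeneity number} $\chi_*\in[0,\infty]$ is the smallest constant such that
\begin{equation}\label{E:chi}
\sum\nolimits_np_n\norm{c_n(w+\bar u)-c_n(w)}_{n,*}^2\le\chi_*^2\sum\nolimits_np_n\norm{u_n}_n^2
\end{equation}
for all $w,u_1,\dots,u_N\in\mathbb R^d$. These norms appear only in the analysis.

To compare with the usual constants, let $|\cdot|$ be any norm on $\mathbb R^d$, with dual $|\cdot|_*$. The losses are $\beta$-strongly convex in this norm if $B_n(z',z)\ge\frac\beta2|z'-z|^2$, and $L$-smooth if $|\nabla F_n(z')-\nabla F_n(z)|_*\le L|z'-z|$, for all $n,z,z'$. They are $\delta$-dissimilar if
\begin{equation}\label{E:delta}
\sum\nolimits_np_n|c_n(z')-c_n(z)|_*^2\le\delta^2|z'-z|^2\qquad\text{for all }z,z'.
\end{equation}

\begin{lemma}\label{L:chi}
Under Assumption~\ref{A:1}, the following hold.
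\begin{enumerate}
\item[(a)] An invertible affine change of the variable $w$ leaves $\chi_*$ unchanged. Adding the same differentiable convex function to every loss does not increase $\chi_*$.
\item[(b)] If the losses are $\beta$-strongly convex and $\delta$-dissimilar in some norm, then $\chi_*\le\delta/\beta$. If they are $L$-smooth in that norm, one can take $\delta=2L$, and $\delta=L$ if the norm comes from an inner product.
\item[(c)] If the losses are quadratic with Hessians $H_n$, then $\chi_*^2=\kappa(\kappa-1)$, where $\kappa$ is the largest eigenvalue of $\bigl(\sum_np_nH_n^{-1}\bigr)\bigl(\sum_np_nH_n\bigr)$.
\end{enumerate}
\end{lemma}

In particular, the assumption of \cite{fedl} implies $\chi_*\le\rho$. Our results therefore apply to every problem considered there.

\section{Federated Learning Algorithm Design}\label{S:alg}

\Alg\ is given in Algorithm~\ref{Alg}. The server holds a model $w^t$, and UE $n$ holds a correction $v_n^t$, with $\sum_np_nv_n^t=0$. The model moves a fraction $\tau_t$ of the way towards the average local solution. Each correction moves a fraction $\sigma_t$ of the way towards a prediction of the drift at the new model. Models are combined only with models, and gradients only with gradients, so no norm is needed.

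\begin{algorithm}[t]
\caption{\Alg}\label{Alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $w^0$, $\theta\in[0,1)$, $\chi\ge1$.
\State Set $y^0=w^0$, and $x_n^0=w^0$, $v_n^0=c_n(w^0)$ for all $n$.
\For{$t=1$ to $K_g$}
\State \textbf{Prediction:} The server broadcasts $w^{t-1}$ and $y^t=(1-\tau_t)w^{t-1}+\tau_t\bar x^{t-1}$.
\State \textbf{Communication:} UE $n$ uploads $g_n^t$ from \eqref{E:g}. The server broadcasts $\bar g^t$.
\State \textbf{Computation:} UE $n$ forms $v_n^t$ by \eqref{E:v}, finds $x_n^t$ satisfying \eqref{E:theta}, and uploads it.
\State \textbf{Aggregation:} The server forms $w^t$ by \eqref{E:w}.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Updates at the UEs:} Given $w^{t-1}$ and the predicted model $y^t$, UE $n$ computes
\begin{align}
g_n^t&=\sigma_t\nabla F_n(y^t)+\lambda_t\sigma_{t-1}\bigl(\nabla F_n(w^{t-1})-\nabla F_n(y^{t-1})\bigr),\label{E:g}\\
v_n^t&=(1-\sigma_t)v_n^{t-1}+g_n^t-\bar g^t.\label{E:v}
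\end{align}
Its surrogate is $J_n^t(z):=F_n(z)-\ip{v_n^t}{z}$. Starting from $w^{t-1}$, it uses any solver to find $x_n^t$ with
\begin{equation}\label{E:theta}
J_n^t(x_n^t)-\min J_n^t\le\theta\bigl(J_n^t(w^{t-1})-\min J_n^t\bigr).
\end{equation}

\textbf{Update at the server:} The new model is
\begin{equation}\label{E:w}
w^t=(1-\tau_t)w^{t-1}+\tau_t\bar x^t.
\end{equation}
Call a broadcast followed by an upload an \emph{exchange}. A global round consists of two exchanges, and the initialization takes one more.

\textbf{Parameters:} Let $\omega=2\theta/(1+\theta)$. If $\theta\le1/16$, put $m=\min\{\sqrt{10\chi},1/(8\theta)\}$, with $1/0=\infty$, and for $t\ge0$ set
\begin{equation}\label{E:schedA}
m_t=\min\{2+t/8,\,m\},\qquad \sigma_t=\frac1{m_t},\qquad \tau_t=\frac{m_t}{10\chi},\qquad r_t=\frac{\tau_t}2 .
\end{equation}
If $\theta>1/16$, use the constants
\begin{equation}\label{E:schedB}
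\sigma_t=\frac{1+\omega}2,\qquad \tau_t=\frac{1-\omega}{10\chi},\qquad r_t=\frac{(1-\omega)\tau_t}2 .
\end{equation}
In both cases, $k_t=\sigma_t/\tau_t$, and $\lambda_t=(1-r_t)k_t/k_{t-1}$ for $t\ge1$.

The local cost follows directly from $(1-\gamma)^j\le e^{-\gamma j}$.

\begin{lemma}\label{L:local}
Suppose that $j$ steps of the local solver multiply $J_n^t-\min J_n^t$ by at most $C(1-\gamma)^j$, where $C\ge1$ and $\gamma\in(0,1)$. For $\theta>0$, condition \eqref{E:theta} holds after $K_l=\lceil\gamma^{-1}\log(C/\theta)\rceil$ local rounds.
\end{lemma}

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:1} hold, let $\max\{1,\chi_*\}\le\chi<\infty$, and let $\theta\in[0,1)$. For every $t\ge0$, \Alg\ satisfies
\begin{equation}\label{E:rate}
F(w^t)-F^*\le55\,e^{-\Theta t}\bigl(F(w^0)-F^*\bigr),\qquad
\Theta:=\min\Bigl\{\frac1{\sqrt{40\chi}},\ \frac{(1-\theta)^2}{400\,\theta\chi}\Bigr\}.
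\end{equation}
\end{theorem}

For $\epsilon\in(0,1/2]$, call $w$ \emph{$\epsilon$-accurate} if $F(w)-F^*\le\epsilon(F(w^0)-F^*)$. The first term of the minimum is the smaller one when $\theta\le1/(70\sqrt\chi)$, which gives the next statement.

\begin{corollary}\label{C:rounds}
In the setting of Theorem~\ref{T:main}, if $\theta\le1/(70\sqrt\chi)$, then the model is $\epsilon$-accurate after
$K_g=\lceil\sqrt{40\chi}\,\log(55/\epsilon)\rceil$ global rounds.
\end{corollary}

\begin{corollary}\label{C:free}
For $j=0,1,\dots$, run \Alg\ from $w^0$ with $\chi=4^j$ and $\theta=2^{-j}/70$ for the number of rounds in Corollary~\ref{C:rounds}. Keep the output with the smallest loss so far. If Assumption~\ref{A:1} holds and $\chi_*<\infty$, the kept model is $\epsilon$-accurate after $O(\sqrt{1+\chi_*}\log(1/\epsilon))$ rounds in total.
\end{corollary}

Indeed, the first run with $4^j\ge\chi_*$ succeeds, and it has $2^j\le2\sqrt{1+\chi_*}$. The run lengths grow geometrically, and evaluating the loss costs one exchange per run. Several remarks are in order.

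\begin{enumerate}
\item \emph{Comparison with the \FEDL\ theorem.} In \cite{fedl}, local accuracy means $\norm{\nabla J_n^t(x_n^t)}_2\le\theta_g\norm{\nabla J_n^t(w^{t-1})}_2$. When the rate constant of \cite[Theorem~1]{fedl} is positive, it is at most $\eta(2-2\theta_g\rho^2-\eta\rho^2)/(2\rho)$, where $\eta$ is the hyper-learning rate. Hence $\theta_g<\rho^{-2}$, and the constant is at most $1/(2\rho^3)$. The gradient criterion implies \eqref{E:theta} with $\theta=\rho\theta_g^2$, because $\norm{\nabla J}_2^2/(2L)\le J-\min J\le\norm{\nabla J}_2^2/(2\beta)$. Even with the crude choice $\chi=\rho$, Theorem~\ref{T:main} thus gives $\Theta=\Omega(\rho^{-1/2})$ for all $\theta_g\le\rho^{-3/4}/2$.

\item \emph{The algorithm had to change.} Take two equally weighted quadratic losses with Hessians $\operatorname{diag}(1,1)$ and $\operatorname{diag}(\rho,1)$, where $\rho>1$. With exact local solves, \FEDL\ updates each coordinate of its model error and gradient estimate by the matrix $\bigl(\begin{smallmatrix}1&-\eta M\\H&-\eta\end{smallmatrix}\bigr)$. Here $H$ and $M$ are the mean curvature and mean inverse curvature in that coordinate. The first coordinate has determinant $\eta(\rho-1)^2/(4\rho)$, and the second has the eigenvalue $1-\eta$. So, for every $\eta>0$, the spectral radius is at least $1-4\rho/(\rho-1)^2$.

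\item \emph{Comparison with the best Euclidean bounds.} By Lemma~\ref{L:chi}(b), Corollary~\ref{C:free} gives
\[
O\Bigl(\inf_{|\cdot|}\sqrt{1+\delta/\beta}\ \log\frac1\epsilon\Bigr)
\]
rounds, where the infimum is over all norms. The Euclidean norm recovers the bound of \cite{sdane}. The gain can be unbounded. Take smooth, twice differentiable losses whose Hessians differ in some entry not involving the first coordinate, and substitute $sw_1$ for $w_1$. As $s\to0$, the Euclidean $\delta$ stays bounded away from zero, while the strong convexity moduli of the $F_n$ and of $F$ are $O(s^2)$. The number $\chi_*$ does not change.

\item \emph{Comparison with preconditioning.} Suppose that $P\preceq\nabla^2F_n(w)\preceq\rho_0P$ for all $n$ and $w$, with an unknown matrix $P\succ0$. Preconditioning by one local Hessian guarantees only the condition number $\rho_0^2$, and hence $O(\rho_0\log(1/\epsilon))$ accelerated rounds. Theorem~\ref{T:main} gives $O(\sqrt{\rho_0}\log(1/\epsilon))$, as if $P$ were known.

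\item \emph{Scope.} The improvement concerns global rounds with full participation. We do not claim that the total local work or the dependence on $\theta$ is optimal. Gradient sliding \cite{sliding} requires strong convexity only of $F$ and similarity only for one UE. Its bound can be smaller than ours when those constants are much better than $\beta$ and $\delta$.
\end{enumerate}

\section{Lower Bounds on Communication}\label{S:lower}

We use a version of the model of Arjevani and Shamir \cite{arjevani}. In a \emph{span method}, all parties initially hold only the vector $w^0=0$. The server's messages and output are linear combinations of the replies it has received. During an exchange, a \emph{training} UE may perform the following operations any finite number of times and upload any of the results:
\begin{itemize}
\item form a linear combination of vectors it holds;
\item evaluate $\nabla F_n$ at a vector it holds;
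\item solve $\nabla F_n(x)+\mu x=z$ for some $\mu\ge0$ and a vector $z$ it holds.
\end{itemize}
The other UEs only return gradients at the points they receive. The set of training UEs is fixed throughout the run.

With exact or gradient-based local solvers, \Alg\ is a span method in which all UEs train. On quadratics, accelerated gradient descent and the methods of \cite{disco,spag,sliding} are span methods with at most one training UE.

\begin{theorem}\label{T:lower}
Let $\chi\ge5$ and $T\ge1$, and let $\hat w$ denote the output after $T$ exchanges.
\begin{enumerate}
\item[(a)] There are two strongly convex quadratic losses with $\chi_*\le\chi$ on which every span method has
\[
\frac{F(\hat w)-F^*}{F(0)-F^*}\ge\frac2\chi\exp\Bigl(-\frac{\sqrt8\,(T+1)}{\sqrt\chi}\Bigr).
\]
\item[(b)] For every $N\ge2$, there are $N$ strongly convex quadratic losses with $\chi_*\le\chi$ on which every span method with at most one training UE has
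\[
\frac{F(\hat w)-F^*}{F(0)-F^*}\ge\frac{16}{N^3\chi}\exp\Bigl(-\frac{8(T+1)}{N\sqrt\chi}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (a) is the construction of \cite{arjevani}, expressed in terms of $\chi_*$. It shows that Corollary~\ref{C:rounds} is optimal among span methods, up to an absolute constant, for $\epsilon\le\chi^{-2}$. By part (b), a single training UE needs $\Omega(N\sqrt\chi\log(1/\epsilon))$ exchanges in the worst case for $\epsilon\le(N^3\chi)^{-2}$. This holds whichever UE is chosen and however the method is tuned. The bound for \Alg\ has no dependence on $N$.

\section{Conclusions}\label{S:concl}

We have shown that linearly corrected local losses suffice for accelerated FL with heterogeneous data. The number of rounds is controlled by the square root of an affine invariant, which is no larger than the similarity ratio in any norm. The rate is optimal among span methods, and one training UE is not enough to attain it. We leave open whether the same rate is possible with a constant local accuracy, and how it extends to partial participation.

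\appendix

\subsection{Notation and useful inequalities}

For tuples $x=(x_n)$ and $v=(v_n)$, define
\[
f(x)=\sum_np_nF_n(x_n),\quad \ip vx=\sum_np_n\ip{v_n}{x_n},\quad
\norm x^2=\sum_np_n\norm{x_n}_n^2,\quad \norm v_*^2=\sum_np_n\norm{v_n}_{n,*}^2 .
\]
Then $|\ip vx|\le\norm v_*\norm x$. We identify a vector $w$ with the tuple $(w,\dots,w)$. Call $v$ \emph{balanced} if $\bar v=0$. In that case $\ip vw=0$ for every vector $w$. The tuple $c(w)=(c_n(w))$ is balanced, and \eqref{E:chi} gives, for $\chi\ge\chi_*$,
\begin{equation}\label{E:lip}
\norm{c(w+\bar u)-c(w)}_*\le\chi\norm u .
\end{equation}

Let $f^*(v)=\max_x\{\ip vx-f(x)\}$, and put
\[
E(x,v)=f(x)+f^*(v)-\ip vx,\qquad P(w)=F(w)-F^*,\qquad Q(v)=f^*(v)+F^*.
\]
The maximizer $x(v)$ exists by strong convexity and satisfies $\nabla F_n(x_n(v))=v_n$. Hence \eqref{E:sc} gives
\begin{equation}\label{E:gap}
E(x,v)=\sum\nolimits_np_nB_n(x_n,x_n(v))\ge\tfrac12\norm{x-x(v)}^2 .
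\end{equation}
By the triangle inequality, for all $x,x',v$,
\begin{equation}\label{E:dist}
\norm{x-x'}^2\le4E(x,v)+4E(x',v).
\end{equation}
For balanced $v$ and any vector $w$,
\begin{equation}\label{E:split}
E(w,v)=P(w)+Q(v),\qquad Q(v)=E(w^*,v)\ge0 .
\end{equation}

Finally, let $\tau\in[0,1]$ and $w^+=(1-\tau)w+\tau\bar x$. Convexity at $w^+$ gives
\begin{align*}
F(w)&\ge F(w^+)+\ip{\nabla F(w^+)}{w-w^+},\\
f(x)&\ge F(w^+)+\ip{\nabla F(w^+)}{\bar x-w^+}+\ip{c(w^+)}x .
\end{align*}
Adding these with weights $1-\tau$ and $\tau$ cancels the terms in $\nabla F(w^+)$, so
\begin{equation}\label{E:primal}
P(w^+)\le(1-\tau)P(w)+\tau\bigl[f(x)-F^*-\ip{c(w^+)}x\bigr].
\end{equation}

\subsection{Proof of Lemma~\ref{L:chi}}

(a) Replace each $F_n(w)$ by $F_n(Aw+b)$, with $A$ invertible. The drift becomes $A^\top c_n(Aw+b)$. By \eqref{E:norm}, the new norm of a gradient $A^\top g$ is $\norm g_{n,*}$, and the new norm of a displacement $u$ is $\norm{Au}_n$. Thus \eqref{E:chi} is the same family of inequalities. Adding a common convex function leaves $c_n$ unchanged and does not decrease $B_n$. It can therefore only decrease the left side of \eqref{E:chi} and increase the sum on the right.

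(b) Strong convexity and \eqref{E:norm} give $\norm g_{n,*}\le|g|_*/\sqrt\beta$. By duality, $\norm u_n\ge\sqrt\beta\,|u|$. The left side of \eqref{E:chi} is therefore at most
\[
\frac{\delta^2}\beta|\bar u|^2\le\frac{\delta^2}\beta\sum\nolimits_np_n|u_n|^2\le\frac{\delta^2}{\beta^2}\sum\nolimits_np_n\norm{u_n}_n^2 .
\]
If the losses are $L$-smooth, so is $F$, and the triangle inequality gives \eqref{E:delta} with $\delta=2L$. For an inner-product norm, the left side of \eqref{E:delta} is the variance of $\nabla F_n(z')-\nabla F_n(z)$ under the weights $p_n$. It is at most the second moment, which gives $\delta=L$.

(c) Here $\norm u_n^2=u^\top H_nu$ and $\norm g_{n,*}^2=g^\top H_n^{-1}g$. Put $H=\sum_np_nH_n$ and $M=\sum_np_nH_n^{-1}$. With $z=\bar u$, the left side of \eqref{E:chi} is
\[
z^\top\sum\nolimits_np_n(H_n-H)H_n^{-1}(H_n-H)z=z^\top(HMH-H)z .
\]
Subject to $\bar u=z$, the minimum of $\sum_np_nu_n^\top H_nu_n$ is $z^\top M^{-1}z$, attained at $u_n=H_n^{-1}M^{-1}z$. Thus $\chi_*^2$ is the largest eigenvalue of $S^2-S$, where $S=M^{1/2}HM^{1/2}\succ0$. The display shows that $S^2-S\succeq0$, so $S\succeq I$. The largest eigenvalue of $S$ is $\kappa$, which proves the claim. \qed

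\subsection{Proof of Theorem~\ref{T:main}}

Every $v^t$ is balanced, by \eqref{E:v}. Write
\[
P_t=P(w^t),\qquad Q_t=Q(v^t),\qquad E_t=E(x^t,v^t),\qquad \xi^t=\sigma_t\bigl(c(w^t)-c(y^t)\bigr).
\]
Let $s_t=\norm{x^t-x^{t-1}}$ for $t\ge1$, and $s_0=0$. Note that $\xi^0=0$. Averaging \eqref{E:theta} and using \eqref{E:split}, we obtain
\begin{equation}\label{E:acc}
E_t\le\theta E(w^{t-1},v^t)=\theta(P_{t-1}+Q_t),\qquad t\ge1 .
\end{equation}

\emph{Step 1: Properties of the parameters.} Put $\nu=1/10$ under \eqref{E:schedA}, and $\nu=(1-\omega)/10$ under \eqref{E:schedB}. We claim that $\sigma_t,\tau_t,\lambda_t\in(0,1)$, that $k_0\ge5\chi/2$, and that
\begin{align}
&\chi\sigma_t\tau_t\le\nu\le(1-\sigma_t)/5 &&(t\ge0),\label{E:c1}\\
&k_t-\sigma_t+\omega\le\lambda_tk_{t-1},\qquad 1-\sigma_t\le\lambda_t(1-\omega)&&(t\ge1).\label{E:c2}
\end{align}

Under \eqref{E:schedA}, we have $2\le m_t\le\sqrt{10\chi}$. Hence $\tau_t\le\sigma_t\le1/2$ and $\chi\sigma_t\tau_t=1/10$, which gives \eqref{E:c1}. The sequence $k_t=10\chi/m_t^2$ is nonincreasing and starts at $5\chi/2$, so $\lambda_t\in(0,1)$. Also $\omega\le2\theta\le1/(4m)\le\sigma_t/4$. Therefore
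\[
\lambda_tk_{t-1}=k_t-\sigma_t/2\ge k_t-\sigma_t+\omega .
\]
Since $m_{t-1}\ge m_t-1/8$, we have $k_t/k_{t-1}\ge(1-\sigma_t/8)^2\ge1-\sigma_t/4$. It follows that
\[
\lambda_t(1-\omega)\ge(1-\sigma_t/2)(1-\sigma_t/4)^2\ge1-\sigma_t .
\]

Under \eqref{E:schedB}, we have $\chi\tau_t=\nu=(1-\sigma_t)/5$ and $k_t\ge5\chi$, and $\lambda_t=1-r_t\in[1/2,1)$. Condition \eqref{E:c2} follows from $r_tk_t=\sigma_t(1-\omega)/2\le(1-\omega)/2=\sigma_t-\omega$ and $1-\sigma_t=(1-\omega)/2$.

\emph{Step 2: One global round.} Fix $t\ge1$, and write $\sigma,\lambda,k$ for $\sigma_t,\lambda_t,k_t$. Equations \eqref{E:g} and \eqref{E:v} say that
\[
v^t-(1-\sigma)v^{t-1}=\sigma c(w^t)-\xi^t+\lambda\xi^{t-1}.
\]
Apply the identity $Q(v)=E(x^t,v)+\ip v{x^t}-f(x^t)+F^*$ to $v^t$ and to $v^{t-1}$. This gives
\begin{align*}
Q_t-(1-\sigma)Q_{t-1}={}&E_t-(1-\sigma)E(x^t,v^{t-1})-\ip{\xi^t}{x^t}+\lambda\ip{\xi^{t-1}}{x^t}\\
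&-\sigma\bigl[f(x^t)-F^*-\ip{c(w^t)}{x^t}\bigr].
\end{align*}
Add $k$ times \eqref{E:primal}, taken with $w=w^{t-1}$, $x=x^t$ and $\tau=\tau_t$. Since $k\tau_t=\sigma$, the bracket cancels:
\begin{equation}\label{E:one}
kP_t+Q_t+\ip{\xi^t}{x^t}\le(k-\sigma)P_{t-1}+(1-\sigma)Q_{t-1}+E_t-(1-\sigma)E(x^t,v^{t-1})+\lambda\ip{\xi^{t-1}}{x^t}.
\end{equation}

\emph{Step 3: The prediction error.} We have $w^t-y^t=\tau_t(\bar x^t-\bar x^{t-1})$. By \eqref{E:lip} and \eqref{E:c1},
\begin{equation}\label{E:xi}
\norm{\xi^t}_*\le\nu s_t,
\end{equation}
and this also holds for $t=0$. Define $Z_t=\ip{\xi^t}{x^t}+\nu s_t^2$. Using \eqref{E:xi}, $s_{t-1}s_t\le s_{t-1}^2+s_t^2/4$ and $\lambda\le1$, we get
\[
\lambda\ip{\xi^{t-1}}{x^t}\le\lambda\ip{\xi^{t-1}}{x^{t-1}}+\lambda\nu s_{t-1}s_t\le\lambda Z_{t-1}+\tfrac14\nu s_t^2 .
\]
Inequality \eqref{E:dist} gives $E(x^t,v^{t-1})\ge s_t^2/4-E_{t-1}$. Hence, by \eqref{E:c1},
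\[
-(1-\sigma)E(x^t,v^{t-1})\le(1-\sigma)E_{t-1}-\tfrac54\nu s_t^2 .
\]
Substituting both bounds into \eqref{E:one} yields
\begin{equation}\label{E:two}
kP_t+Q_t+Z_t\le(k-\sigma)P_{t-1}+(1-\sigma)(Q_{t-1}+E_{t-1})+\lambda Z_{t-1}+E_t .
\end{equation}

\emph{Step 4: The local error.} Define the potential
\[
V_t=k_tP_t+(1-\omega)(Q_t+E_t)+Z_t .
\]
Since $(2-\omega)\theta=\omega$, inequality \eqref{E:acc} gives $(2-\omega)E_t-\omega Q_t\le\omega P_{t-1}$. Add $(1-\omega)E_t-\omega Q_t$ to both sides of \eqref{E:two}. We obtain
\begin{equation}\label{E:contract}
V_t\le(k-\sigma+\omega)P_{t-1}+(1-\sigma)(Q_{t-1}+E_{t-1})+\lambda Z_{t-1}\le\lambda_tV_{t-1}.
\end{equation}
The last step uses \eqref{E:c2} and $P_{t-1},Q_{t-1},E_{t-1}\ge0$.

The potential bounds the error. Indeed, \eqref{E:dist} and \eqref{E:split} give $\norm{x^t-w^*}\le2\sqrt{E_t+Q_t}$. As $\xi^t$ is balanced,
\[
Z_t=\ip{\xi^t}{x^t-w^*}+\nu s_t^2\ge-2\nu s_t\sqrt{E_t+Q_t}+\nu s_t^2\ge-\nu(E_t+Q_t).
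\]
By \eqref{E:c1} and \eqref{E:c2}, $\nu\le1-\omega$. Thus $V_t\ge k_tP_t$. Together with \eqref{E:contract} and the definition of $\lambda_t$, this gives
\begin{equation}\label{E:prod}
P_t\le\frac{V_t}{k_t}\le\frac{V_0}{k_0}\prod_{i=1}^t(1-r_i).
\end{equation}

\emph{Step 5: The initial potential.} Let $x=x(v^0)$, and recall that $v^0=c(w^0)$ and $x^0=w^0$. Then $f(x)-\ip{v^0}x=F(w^0)-E_0$, and \eqref{E:gap} gives $\norm{x-w^0}^2\le2E_0$. Apply \eqref{E:primal} with $w=w^0$ and $\tau=1/(4\chi)$. Since the drifts are balanced, \eqref{E:lip} yields
\[
0\le P(w^+)\le P_0-\tau E_0+\tau\ip{c(w^0)-c(w^+)}{x-w^0}\le P_0-\tau E_0+2\chi\tau^2E_0=P_0-\frac{E_0}{8\chi}.
\]
So $E_0\le8\chi P_0$. Moreover, $Q_0\le E_0$ by \eqref{E:split}, and $Z_0=0$. Hence
\begin{equation}\label{E:init}
V_0/k_0\le(1+16\chi/k_0)P_0\le7.4\,P_0 .
\end{equation}

\emph{Step 6: The rate.} Under \eqref{E:schedA},
\[
\sum_{i\ge1}(m-m_i)\le\int_0^\infty\max\{m-2-u/8,\,0\}\,du=4(m-2)^2\le40\chi .
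\]
Therefore $\sum_{i=1}^tr_i\ge tm/(20\chi)-2$, where
\[
\frac m{20\chi}=\min\Bigl\{\frac1{\sqrt{40\chi}},\frac1{160\,\theta\chi}\Bigr\}\ge\Theta .
\]
Under \eqref{E:schedB}, we have $r_i=(1-\theta)^2/(20(1+\theta)^2\chi)\ge\Theta$, because $(1+\theta)^2\le20\theta$ on $[1/16,1]$. In both cases, \eqref{E:prod} and \eqref{E:init} give $P_t\le7.4\,e^2e^{-\Theta t}P_0\le55\,e^{-\Theta t}P_0$. \qed

\subsection{Proof of Theorem~\ref{T:lower}}

Both parts use the tridiagonal quadratic of \cite{nesterov,arjevani}. For $a\ge1$, let $q\in(0,1)$ solve $q+1/q=2+2/a$. Since $\cosh u\ge1+u^2/2$, we have $\log(1/q)\le\sqrt{2/a}$. For $z\in\mathbb R^{T+1}$, put
\[
\ell_0(z)=(1-z_1)^2,\qquad \ell_i(z)=(z_i-z_{i+1})^2\quad(1\le i\le T),\qquad \ell_{T+1}(z)=(1-q)z_{T+1}^2,
\]
and
\[
\Psi(z)=\frac12\norm z_2^2+\frac a4\sum_{i=0}^{T+1}\ell_i(z).
\]
The Hessian $A$ of $\Psi$ is tridiagonal, with $I\preceq A\preceq(1+2a)I$. At the point $z_i=q^i$, the $i$-th partial derivative is $q^i\bigl(1+\frac a2(2-q-1/q)\bigr)=0$, so this point is the minimizer. Also $\Psi(0)-\min\Psi\le a/4$. By strong convexity, every $z$ with $z_{T+1}=0$ satisfies
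\begin{equation}\label{E:chain}
\frac{\Psi(z)-\min\Psi}{\Psi(0)-\min\Psi}\ge\frac2a\,q^{2(T+1)}\ge\frac2a\exp\bigl(-(T+1)\sqrt{8/a}\bigr).
\end{equation}

(a) Take $a=\chi$, equal weights, and
\[
F_1(z)=\frac12\norm z_2^2+\frac a2\sum_{i\text{ even}}\ell_i(z),\qquad
F_2(z)=\frac12\norm z_2^2+\frac a2\sum_{i\text{ odd}}\ell_i(z).
\]
Then $F=\Psi$, and both Hessians lie between $I$ and $(1+2a)I$. In the Euclidean norm we may take $\beta=1$ and $\delta=a$, so $\chi_*\le\chi$ by Lemma~\ref{L:chi}(b).

Let $U_i$ be the span of the first $i$ coordinate vectors, with $U_0=\{0\}$. The operations of UE~1 preserve $U_i$ for odd $i$, and those of UE~2 preserve $U_i$ for even $i$. If all vectors held before an exchange lie in $U_i$, all vectors held after it therefore lie in $U_{i+1}$. Thus $\hat w\in U_T$, and \eqref{E:chain} proves the claim.

(b) Take $a=N^2\chi/8$ and equal weights. Write $w=(z^1,\dots,z^N)$, with blocks in $\mathbb R^{T+1}$, and set
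\[
F_n(w)=\frac N4\norm{z^n}_2^2+\frac N{N-1}\sum_{j\ne n}\Bigl(\Psi(z^j)-\frac14\norm{z^j}_2^2\Bigr).
\]
Then $F(w)=\sum_j\Psi(z^j)$. In each block, one UE has Hessian $\frac N2I$, and the others have Hessian $\frac N{N-1}(A-\frac12I)\succeq\frac12A$. These matrices commute and have average $A$. By Lemma~\ref{L:chi}(c),
\[
\chi_*\le\kappa\le\frac{2(1+2a)}{N^2}+2\le\frac52+\frac\chi2\le\chi .
\]

Let $j$ be the training UE, or any UE if none trains. Let $W_i$ be the space of vectors whose block $z^j$ lies in $U_i$. The loss $F_j$ is separable across blocks and equals $\frac N4\norm{z^j}_2^2$ on block $j$, so all operations of UE $j$ preserve every $W_i$. The gradient of any other loss maps $W_i$ into $W_{i+1}$. Hence $\hat w\in W_T$.

The error $F(\hat w)-F^*$ is at least the error in block $j$, while $F(0)-F^*=N(\Psi(0)-\min\Psi)$. By \eqref{E:chain}, their ratio is at least
\[
\frac2{Na}\exp\bigl(-(T+1)\sqrt{8/a}\bigr)=\frac{16}{N^3\chi}\exp\Bigl(-\frac{8(T+1)}{N\sqrt\chi}\Bigr),
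\]
as claimed. \qed

\end{document}
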